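# How Short a Reduct Can Be Squeezed from a Decision Table in an Even Number of Scans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm TWI-SQUEEZE (He, 2004) finds a reduct of a decision table in two scans of the attributes. With $N$ objects, this reduct may be $N-1$ times longer than a shortest one. We determine how far the ratio can be lowered in any fixed even number of scans, when the memory is small compared with the number $t$ of attributes.

We construct binary tables on which every algorithm with $2m$ scans and $o(t)$ bits of memory has approximation ratio $\Omega(N^{1/(m+1)})$, where $t\ge N$ is any polynomial in $N$. The algorithm may be randomized, and each scan may run in either direction, fixed in advance.

We also give a deterministic algorithm that attains ratio $O(N^{1/(m+1)}\log N)$ in $2m$ scans, $O(tN)$ time and $O(N)$ words. It returns a superset of a reduct. An irreducible output costs either $O(N^2)$ words or two more scans. For two scans the best ratio is therefore $\sqrt N$ up to a logarithmic factor, whereas known results on streaming set cover place it between $N^{1/3}$ and $N^{2/3}$.

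For a fixed even number $p$ of scans and polynomial memory, the optimal exponent of $N$ is $1/(p+1)$ for non-decision tables, $2/(p+2)$ for decision tables, and $2/(p+1)$ for tables with missing values. One scan with nearly linear memory gives only a nearly linear ratio. Decision tables with an odd number $p\ge3$ of scans remain open.

## 1. Introduction

A decision table describes $N$ objects by $t$ condition attributes and one decision. A *reduct* is a minimal set of condition attributes that still tells apart objects with different decisions (Pawlak, 1991). Short reducts give concise classifiers. A very wide table cannot be held in memory, so it is natural to ask how short a reduct can be found by reading its attributes only a few times.

Two kinds of methods bear on this question. Methods of the first kind select attributes greedily, for example by the number of pairs they tell apart (Nguyen & Nguyen, 1996). They find short attribute sets, but they go through the attributes again for every selection.

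Methods of the second kind go through the attributes a fixed number of times. TWI-SQUEEZE (He, 2004) reads them from right to left and then from left to right. Streaming feature selection reads them once (Wu, Yu, Wang & Ding, 2010; Eskandari & Javidi, 2016). The reduct returned by TWI-SQUEEZE can be long. In its conclusions, He's paper asks for heuristic information that is as cheap to compute as the squeezes themselves and still leads to a good reduct. We study this question with cost measured in scans and memory.

The closest results we know concern streaming set cover, since a reduct is a cover of pairs by attributes (Skowron & Rauszer, 1992). With $n$ elements and nearly linear memory, the best ratio is of order $\sqrt n$ in one pass (Emek & Rosén, 2014) and of order $n^{1/(p+1)}$ in $p$ passes (Chakrabarti & Wirth, 2016). Assadi and Sundaresan (2026) show that, up to logarithmic factors, a better ratio needs memory at least linear in the number of sets.

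A table has up to about $N^2/2$ pairs to cover. In the other direction, the usual encoding of set cover in a table spends one object on each element. These results therefore leave the best ratio for tables between
$$N^{1/(p+1)}\quad\text{and}\quad N^{2/(p+1)}.$$
We show that for even $p$ neither end is correct: the answer is $N^{2/(p+2)}$, up to a factor $O(\log N)$. The reason is that a pair has two ends. A scan can always confine one end of every remaining pair to a smaller set, but a suitable table prevents it from confining both.

Several tools come from earlier work. Selection by a threshold, completion by stored backups, and the use of low-degree polynomials in hard instances follow Chakrabarti and Wirth (2016). Encoding the pointers of a layered graph as sets follows Assadi and Sundaresan (2026). Our count of selected attributes uses the smaller-half argument of Hopcroft (1971), and is close to the entropy analysis of test sets by Berman, DasGupta and Kao (2005). Raising the weights of unresolved items is an idea familiar from Clarkson (1995). The new ingredients are an invariant on the *sum* of the levels of the two ends of a pair, and a hard table that narrows its two decision classes alternately.

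The paper proceeds as follows.

Section 2 states the model, and presents and analyzes algorithm LEVEL-SQUEEZE.

Section 3 constructs the hard tables and proves the lower bound.

Section 4 treats a single scan, non-decision tables and incomplete tables.

Section 5 compares the bounds, and Section 6 concludes. Appendix A proves the communication bound used in Sections 3 and 4.

## 2. Squeeze a Short Reduct from a Wide Decision Table

Let $KS=(U,C\cup\{d\})$ be a decision table with $|U|=N$, $|C|=t$ and at least two decision values. Values are integers in $\{0,\dots,N-1\}$, and a word has $O(\log(Nt))$ bits. Logarithms are to base 2. Following He (2004), an attribute $c$ *demarcates* $x$ and $y$ if $c(x)\ne c(y)$.

**Definition 1:** For $B\subseteq C$, the *blocks* of $B$ are the classes of objects that agree on $B$. The *task* $T(B)$ is the set of pairs of objects that lie in one block and have different decisions. The set $B$ is a *super reduct* if $T(B)=\emptyset$. A *reduct* is an inclusion-minimal super reduct.

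We assume that the table is *consistent*, meaning $T(C)=\emptyset$. Remark 1 removes this assumption. The length of a shortest reduct is always denoted by $k$.

**Definition 2:** A *$p$-scan algorithm with $M$ bits* knows $N$, $t$ and the decisions, and reads the condition attributes $p$ times, one whole column at a time. Each scan runs from left to right or from right to left. The directions are fixed in advance. The algorithm keeps $M$ bits between columns and computes its output from its final memory. Computation, random bits and the position of the current column are free.

The algorithm has *ratio* $\rho$ if, on every table, with probability at least $2/3$ it outputs a super reduct of length at most $\rho k$.

A lower bound in this model also applies to algorithms that must return a reduct. Intermediate results written to disk count as memory.

For example, TWI-SQUEEZE is a 2-scan algorithm. Take one object with decision 0 and $N-1$ objects with decision 1. Let the leftmost attribute equal the decision, and let the other attributes be the indicators of the $N-1$ objects. Then $k=1$, but the first squeeze collects all the indicators and the second keeps them all.

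### 2.1 The Basic Ideas

**Weighted scans.** Give each object a positive weight $w(x)$, and fix a threshold $\theta>0$. A *weighted scan* enlarges the current set $B$ as follows.

When an attribute $c$ is read, choose in each block of $B$ a value of $c$ with the greatest total weight. Let $\mathrm{Dev}(c)$ be the set of objects that do not take the value chosen in their block. If $w(\mathrm{Dev}(c))\ge\theta$, add $c$ to $B$ and refine the blocks.

**Proposition 1:** (1) A weighted scan adds at most $w(U)\log N/\theta$ attributes.

(2) At the end of the scan there is a set $Z\subseteq U$ that meets every pair of $T(B)$, has $w(Z)\le k\theta$, and contains no object of weight at least $\theta$.

**Proof:** (1) Put $W=w(U)$. If $c$ is added and $x\in\mathrm{Dev}(c)$, the block of $x$ loses at least half its weight. This happens to $x$ at most $\log(W/w(x))$ times. So, if $n$ attributes are added,
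$$n\theta\le\sum_{x\in U}w(x)\log\frac{W}{w(x)}\le W\log N.$$
The last inequality holds because a distribution on $N$ points has entropy at most $\log N$.

(2) Let $R$ be a shortest reduct. Let $Z$ be the union of the sets $\mathrm{Dev}(c)$ for $c\in R\setminus B$, each taken when $c$ was read in this scan. Each of them has weight less than $\theta$, which gives both weight conditions.

A pair of $T(B)$ is demarcated by some $c\in R\setminus B$. Its two objects were in one block when $c$ was read, so at least one of them belongs to $\mathrm{Dev}(c)$. ■

The algorithm does not know $Z$. It can, however, compute a set that meets every remaining pair and is no heavier than $Z$. It raises the weights of that set, so that the next scan pays more attention to those objects.

**The splitting tree.** During one scan, maintain a tree whose leaves are the blocks of *all* attributes read so far. When an attribute $c$ splits a leaf, label the leaf by $c$ and make the parts its children. The tree has fewer than $2N$ nodes.

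For $L\subseteq U$, let $\mathrm{Backup}(L)$ be the set of labels of the nodes that have objects of $L$ below at least two children.

**Proposition 2:** $\mathrm{Backup}(L)$ has at most $|L|$ attributes, and it demarcates any two objects of $L$ with different decisions.

**Proof:** The paths from the root to the objects of $L$ form a tree with at most $|L|$ leaves, and hence at most $|L|$ branching nodes. By consistency, objects with different decisions lie in different leaves. The label of their lowest common ancestor demarcates them. ■

### 2.2 Algorithm LEVEL-SQUEEZE

Algorithm LEVEL-SQUEEZE $(KS,m)$

Step 1. Set $r\leftarrow\lceil N^{1/(m+1)}\rceil$, $\theta\leftarrow r^m$ and $B\leftarrow\emptyset$. Give every object the level $\ell(x)=0$.

Step 2. Repeat the following $2m$ times.

- (a) Make a weighted scan with weights $w(x)=r^{\ell(x)}$ and threshold $\theta$. During the first scan, also build the splitting tree.
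- (b) Choose one decision value in each block of $B$. If the block contains an object of level $m$, choose that object's decision. Otherwise choose a decision with the greatest total weight in the block.
- (c) Raise by one the level of every object whose decision differs from the one chosen in its block.

Step 3. Let $L$ be the set of objects of level $m$. Return $B\cup\mathrm{Backup}(L)$. ■

### 2.3 Soundness and Complexity of Algorithm LEVEL-SQUEEZE

**Proposition 3:** In round $s$ of Step 2, the following hold.

(1) The objects of level $m$ in a block all have the same decision, so no level exceeds $m$.

(2) The raised objects have total weight at most $k\theta$, measured before raising.

(3) At the end of the round, every pair $\{x,y\}\in T(B)$ satisfies $\ell(x)+\ell(y)\ge s$.

**Proof:** Take $Z$ from Proposition 1, and consider a block $K$. Since $Z$ meets every remaining pair, the objects of $K\setminus Z$ all have the same decision. An object of level $m$ has weight $\theta$, so it is outside $Z$. This proves (1).

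If $K$ contains an object of level $m$, all its raised objects lie in $K\cap Z$. Otherwise the chosen decision has weight at least $w(K\setminus Z)$. In both cases the weight raised in $K$ is at most $w(K\cap Z)$. Summing over blocks proves (2).

A pair of $T(B)$ has two different decisions, so at least one of its objects is raised. The task only shrinks, so the same was true of this pair in every earlier round. This proves (3). ■

**Theorem 1:** Fix $m\ge1$. On a consistent table, LEVEL-SQUEEZE uses $2m$ scans in arbitrary directions, $O(tN)$ time and $O(N)$ words. It returns a super reduct of length at most
$$5m^2\,\lceil N^{1/(m+1)}\rceil\,k\log N.$$

**Proof:** After round $2m$, the levels in every pair of $T(B)$ sum to at least $2m$. No level exceeds $m$, so both objects belong to $L$. By Proposition 2 the output is a super reduct.

By Proposition 3(2), a round adds at most $rk\theta$ to the total weight. Since $N\le r\theta$, the total weight during scan $s$ is at most $srk\theta$. By Proposition 1, that scan adds at most $srk\log N$ attributes. Hence
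$$|B|\le m(2m+1)\,rk\log N.$$

An object has weight $r^{m-1}$ just before it enters $L$. At most $k\theta/r^{m-1}=rk$ objects therefore enter in one round, and none enters before round $m$. So $|L|\le(m+1)rk$. The length bound follows from $m(2m+1)+m+1\le5m^2$.

The blocks, levels and tree occupy $O(N)$ words. So does $B$, because each added attribute increases the number of blocks. A column is processed in $O(N)$ time by radix sorting the objects on block number and value. The same bound holds for Steps 2(b), 2(c) and 3. ■

**Remark 1:** In an inconsistent table, one asks to demarcate those pairs with different decisions that $C$ demarcates. The first scan does not use the decisions, and it finds the blocks of $C$. Give each such block that contains two decisions a new decision of its own. The table becomes consistent and the feasible attribute sets are unchanged, so Theorem 1 applies.

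### 2.4 From a Super Reduct to a Reduct

**Proposition 4:** A reduct satisfying the length bound of Theorem 1 can be found in $2m$ scans with $O(N^2)$ words, or in $2m+2$ scans with $O(N)$ words.

**Proof:** For the first claim, store every column that enters $B$ or labels a node of the tree. There are fewer than $2N$ of them. Dispensable attributes can then be deleted from the output without reading the table again.

For the second claim, apply the two squeezes of He (2004) to the output $S$, in the following form. Scan from right to left and build the splitting tree of $S$. For any position, the blocks of the attributes of $S$ to its right can be recovered by truncating this tree.

Then scan from left to right, maintaining the blocks of the attributes kept so far. Discard $c\in S$ if the kept attributes, together with the attributes of $S$ to the right of $c$, form a super reduct. Otherwise keep it.

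The attributes not yet discarded always form a super reduct. If $c$ is kept, the final set without $c$ is contained in a set that failed the test. The final set is therefore a reduct. ■

## 3. Tables That Resist Squeezing

We now show that no choice of heuristic information improves the exponent in Theorem 1 on wide tables.

### 3.1 Hidden Paths

Fix integers $p,b\ge1$. Take disjoint layers
$$V_0=\{v_0\},\qquad V_1,\dots,V_p\ \text{ with }\ |V_i|=b(12p)^{i-1},\qquad V_{p+1}=\{0,1\}.$$
A *pointer system* $\pi$ consists of maps $\pi_i:V_i\to V_{i+1}$ for $0\le i\le p$. Its *path* is given by $v_{i+1}=\pi_i(v_i)$, and its *answer* is the bit $v_{p+1}$. We call $\pi$ *collision-free* if $\pi_i(a)\ne v_{i+1}$ whenever $1\le i<p$ and $a\in V_i\setminus\{v_i\}$.

**Proposition 5:** Suppose that each pointer system is assigned a table with the following properties.

1. The objects and decisions do not depend on $\pi$.
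2. The attributes form $p+1$ groups of fixed sizes, and group $i$ depends only on $\pi_i$.
3. If the answer is 1, then $k\le k_1$.
4. If the answer is 0 and $\pi$ is collision-free, then $k\ge k_0$.

Then a $p$-scan algorithm that has ratio less than $k_0/k_1$ on these tables, for every order of the groups, needs at least $b/(72p^3(p+1))$ bits.

The proof is in Appendix A.

In all applications $p$ is fixed, $t$ is large, and $q\le t$ is a prime. We put
$$b=\left\lfloor\frac{t}{8(12p)^{p-1}}\right\rfloor,\qquad h=\left\lceil\frac{\log t}{\log q}\right\rceil.\tag{1}$$
The layers $V_1,\dots,V_p$ then have at most $t/4$ nodes in total, and the memory bound of Proposition 5 is $\Omega(t)$.

Assign to these nodes distinct polynomials $f_a$ of degree at most $h$ over the field $\mathbb F_q$. This is possible because $q^h\ge t$. Two of the polynomials agree at no more than $h$ points.

### 3.2 The Alternating Table

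Let $p=2m$. The objects form two disjoint copies $X$ and $Y$ of $\mathbb F_q^{m+1}$, with decisions 0 and 1 respectively. Write their points as $z=(z_0,\dots,z_m)$. For $1\le j\le m$ define
$$H_{2j-1}(a)=\{z\in X:z_j=f_a(z_0)\}\qquad(a\in V_{2j-1}),$$
$$H_{2j}(a)=\{z\in Y:z_j=f_a(z_0)\}\qquad(a\in V_{2j}).$$
Also put $H_0(v_0)=Y$. Thus odd layers describe subsets of $X$, and even layers describe subsets of $Y$.

A binary attribute *marks* the objects on which it equals 1. The table has the following attributes.

- For $0\le i<p$ and $a\in V_i$, the attribute $c_{i,a}$ marks $H_i(a)\cup H_{i+1}(\pi_i(a))$.
- For $a\in V_p$, the attribute $c_{p,a}$ marks $H_p(a)$ if $\pi_p(a)=1$, and nothing otherwise.
- For each $x\in X$, an indicator attribute marks $x$ alone.

The indicators make the table consistent. They belong to group 0, and $c_{i,a}$ belongs to group $i$. We call the attributes $c_{i,v_i}$ the *path attributes*.

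Table 1 shows them for $m=2$ and answer 1. Two consecutive path attributes agree on one decision class, and that class alternates.

| Attribute | Marked in $X$ | Marked in $Y$ |
|---|---|---|
| $c_{0,v_0}$ | $H_1(v_1)$ | $Y$ |
| $c_{1,v_1}$ | $H_1(v_1)$ | $H_2(v_2)$ |
| $c_{2,v_2}$ | $H_3(v_3)$ | $H_2(v_2)$ |
| $c_{3,v_3}$ | $H_3(v_3)$ | $H_4(v_4)$ |
| $c_{4,v_4}$ | $\emptyset$ | $H_4(v_4)$ |

Table 1: The path attributes for four scans

**Proposition 6:** If the answer is 1, then $k\le p+1$. If the answer is 0 and $\pi$ is collision-free, then $k\ge q/h$.

**Proof:** Let the answer be 1, and suppose that $x\in X$ and $y\in Y$ agree on all path attributes. Put $u_i=x$ for odd $i$ and $u_i=y$ for even $i$. We claim that $u_i\in H_i(v_i)$ for $0\le i\le p$.

The claim holds for $i=0$. If it holds for some $i<p$, then $c_{i,v_i}$ marks $u_i$, so it also marks $u_{i+1}$. In the decision class of $u_{i+1}$, this attribute marks exactly $H_{i+1}(v_{i+1})$. The claim follows by induction.

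Now $c_{p,v_p}$ marks $y=u_p$ and marks nothing in $X$, a contradiction. So the $p+1$ path attributes form a super reduct.

Next let the answer be 0, with $\pi$ collision-free. Define
$$X^*=\bigcap_{j=1}^mH_{2j-1}(v_{2j-1}),\qquad Y^*=\bigcap_{j=1}^mH_{2j}(v_{2j}).$$
Each of these sets has exactly one point for each value of $z_0$, so $|X^*|=|Y^*|=q$. Every path attribute is constant on $X^*\cup Y^*$: the last marks none of it, and the others mark all of it.

Let $1\le i\le p$ and $a\ne v_i$. A point of $X^*\cup Y^*$ that lies in $H_i(a)$ satisfies $f_a(z_0)=f_{v_i}(z_0)$, so there are at most $h$ such points. If $i<p$, the same bound holds for $H_{i+1}(\pi_i(a))$, because $\pi_i(a)\ne v_{i+1}$. Hence every attribute off the path, including each indicator, marks at most $h$ points of $X^*$ and at most $h$ points of $Y^*$.

Let $S$ have fewer than $q/h$ attributes. Some $x\in X^*$ and some $y\in Y^*$ are marked by no off-path attribute of $S$. They agree on all of $S$, so $S$ is not a super reduct. ■

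### 3.3 The Lower Bound

**Theorem 2:** For every $m\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $N$ and all $t\ge N$. Every $2m$-scan algorithm with at most $\gamma t$ bits has ratio at least
$$\gamma\,N^{1/(m+1)}\,\frac{\log N}{\log t}.$$
This holds even on consistent tables whose attributes and decision are binary.

**Proof:** By Bertrand's postulate there is a prime $q$ with
$$\tfrac12(N/2)^{1/(m+1)}\le q\le(N/2)^{1/(m+1)}.$$
Use the alternating table with the parameters (1). It has at most $N$ objects and at most $1+t/4+N/2\le t$ attributes. Duplicate objects, and add constant attributes to group 0, until the size is exactly $N\times t$. This does not change $k$.

By Propositions 5 and 6, a ratio less than $q/(h(2m+1))$ requires $\Omega(t)$ bits. Since $h\le2\log t/\log q$, this ratio is $\Omega(N^{1/(m+1)}\log N/\log t)$. Both implied constants depend only on $m$. ■

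**Corollary 1:** Fix $m\ge1$ and $\alpha>1$, and let $t=\lceil N^\alpha\rceil$. With $2m$ scans, $O(N)$ words suffice for ratio $O(N^{1/(m+1)}\log N)$, and every algorithm with $o(t)$ bits has ratio $\Omega(N^{1/(m+1)})$. If $\alpha>2$, the same two ratio bounds hold for algorithms with $o(t)$ bits that must output a reduct.

**Proof:** Combine Theorems 1 and 2. For the last statement use Proposition 4, noting that $O(N^2)$ words are $o(t)$ bits when $\alpha>2$. ■

## 4. Further Discussions

### 4.1 One Scan Is Not Enough

For set cover, one pass with nearly linear memory already gives a square-root ratio. For decision tables it gives almost nothing beyond the ratio $N-1$ obtained by returning all labels of the splitting tree.

**Theorem 3:** Let $N=2n$, and let $g\ge1$ be an integer. Every 1-scan algorithm with fewer than $gn$ bits has ratio greater than $n/(64g(g+2))$ on consistent binary tables with $N+1$ attributes. In particular, $N\log^{O(1)}N$ bits force a ratio of at least $N/\log^{O(1)}N$.

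**Proof:** Take decision classes $X$ and $Y=\{y_1,\dots,y_n\}$ of size $n$. Choose $\xi_{i,e}\in X$, for $1\le i\le n$ and $1\le e\le g$, and an index $I\in\{1,\dots,n\}$, all independently and uniformly. The attributes are read in this order:

- the indicators of the objects of $X$;
- attributes $A_1,\dots,A_n$, where $A_i$ marks $y_i,\xi_{i,1},\dots,\xi_{i,g}$;
- one attribute that marks $Y\setminus\{y_I\}$.

The last attribute, $A_I$ and the indicators of the $\xi_{I,e}$ form a super reduct, so $k\le g+2$. Conversely, every super reduct must demarcate $y_I$ from $\xi_{I,e}$. It therefore contains the indicator of $\xi_{I,e}$, or some $A_j$ with $j\ne I$ that marks $\xi_{I,e}$.

Suppose the ratio is at most $n/(64g(g+2))$. Fix the random bits so that, with probability at least $2/3$ over the table, the output is a super reduct of length at most $n/(64g)$. Let $\sigma$ be the memory just before the last attribute. The output $S_i$ for $I=i$ is a function of $\sigma$.

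Given a linear order $\prec$ on the indices, let $L_i$ be the set of objects of $X$ marked by an indicator in $S_i$, or by some $A_j\in S_i$ with $j\prec i$. If $|S_i|>n/(64g)$, put $L_i=\emptyset$ instead. Then $|L_i|\le n/64$.

If $S_i$ is a successful output and $\prec$ is uniformly random, then $\xi_{i,e}\in L_i$ with probability at least $1/2$. We can therefore fix $\prec$ so that the numbers $\beta_{i,e}=\Pr[\xi_{i,e}\in L_i]$ have average at least $1/3$.

The set $L_i$ is determined by $\sigma$ and the variables $\xi_{\prec i}=(\xi_{j,e'})_{j\prec i,\ e'\le g}$. By first revealing whether $\xi_{i,e}\in L_i$, we bound the Shannon entropy:
$$\mathrm H(\xi_{i,e}\mid\sigma,\xi_{\prec i})\le1+\log n-6\beta_{i,e}.$$
The chain rule gives $\mathrm H(\xi\mid\sigma)\le gn(\log n-1)$. Since $\mathrm H(\xi)=gn\log n$, the memory has at least $gn$ bits. ■

### 4.2 Non-decision Tables

In a non-decision table with distinct rows, all pairs must be demarcated. Equivalently, every object has its own decision. Here $m$ scans reach the exponent for which a decision table uses $2m$.

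**Theorem 4:** Fix $p\ge1$. For non-decision tables, $p$ scans and $O(N)$ words suffice for ratio $O(N^{1/(p+1)}\log N)$. If $N\le t\le N^{O(1)}$, every $p$-scan algorithm with $o(t)$ bits has ratio $\Omega(N^{1/(p+1)})$.

**Proof:** Put $r=N^{1/(p+1)}$. In scan $s$ use unit weights and threshold $\theta_s=N/r^s$. After each scan, drop the objects that are alone in their blocks.

The set $Z$ of Proposition 1 contains all but at most one object of every block. So at most $2k\theta_s$ objects remain after scan $s$. Each scan therefore adds at most $2kr\log N$ attributes. At most $2kr$ objects remain at the end, and their backup completes a super reduct.

The lower bound is a set cover instance of the kind used by Chakrabarti and Wirth (2016) and by Assadi and Sundaresan (2026). We spell it out so that it covers both scan directions. Choose a prime $q=\Theta(N^{1/(p+1)})$ with $2q^{p+1}\le N$, and use (1). Put $F=\mathbb F_q^{p+1}$ and
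$$K_i(a)=\{z\in F:z_i=f_a(z_0)\}\quad(1\le i\le p),$$
$$K_0(v_0)=K_{p+1}(0)=F,\qquad K_{p+1}(1)=\emptyset.$$

The objects are the pairs $(z,e)\in F\times\{0,1\}$. Group 0 contains an attribute with value $z$, and the indicators of the objects $(z,1)$. For $0\le i\le p$ and $a\in V_i$, group $i$ contains an attribute that marks the objects $(z,1)$ with $z\in K_i(a)\setminus K_{i+1}(\pi_i(a))$. Pad with constant attributes, and with unmarked objects that have new, distinct values of the first attribute.

If the answer is 1, the path attributes together mark every $(z,1)$, so $k\le p+2$. If it is 0, consider the $q$ points of $\Gamma=\bigcap_{i=1}^pK_i(v_i)$. A path attribute demarcates $(z,0)$ from $(z,1)$ for no $z\in\Gamma$, and any other attribute does so for at most $h$ of them. So $k\ge q/h$, and Proposition 5 applies. ■

### 4.3 Incomplete Tables

Now allow a missing value "$*$". An attribute demarcates two objects only if both values are known and different (Kryszkiewicz, 1998; He, 2004, Section 7.4). A super reduct must demarcate all pairs with different decisions, and we assume that $C$ does so. The remaining task is no longer described by blocks, and the gain of Theorem 1 over set cover disappears.

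**Theorem 5:** Fix $p\ge1$. For incomplete tables, $p$ scans and $O(N^2)$ words suffice for ratio $O(N^{2/(p+1)})$. If $N^2\le t\le N^{O(1)}$, every $p$-scan algorithm with $o(t)$ bits has ratio $\Omega(N^{2/(p+1)})$.

**Proof:** Theorem 2.5 of Chakrabarti and Wirth (2016) gives a $p$-pass algorithm for set cover with $n$ elements and $t$ sets, with ratio $(p+1)n^{1/(p+1)}$ and $O(n\log t)$ bits. Applying it to the pairs gives the upper bound.

For the lower bound, keep $F$, the sets $K_i$ and the objects $(z,e)$ of the preceding proof. Let the decision of $(z,e)$ be $e$. For $0\le i\le p$ and $a\in V_i$, put in group $i$ the attribute
$$c_{i,a}(z,e)=\begin{cases}*&z\notin K_i(a),\\0&z\in K_i(a)\cap K_{i+1}(\pi_i(a)),\\1+e&\text{otherwise.}\end{cases}$$
For every pair with different decisions, add to group 0 an attribute that demarcates this pair and is missing elsewhere. Pad with duplicate objects and constant attributes.

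Let the answer be 1. Given $(z,0)$ and $(z',1)$, take the first $i$ for which $z$ or $z'$ is outside $K_{i+1}(v_{i+1})$. Both points lie in $K_i(v_i)$, so $c_{i,v_i}$ demarcates the two objects. Hence $k\le p+1$.

Let the answer be 0, and consider the $q^2$ pairs between $\Gamma\times\{0\}$ and $\Gamma\times\{1\}$. The path attributes equal 0 on both sets. Any other attribute is known on at most $h$ objects of each set, so it demarcates at most $h^2$ of these pairs. Hence $k\ge q^2/h^2$, and Proposition 5 applies. ■

## 5. Compare the Bounds for Various Tables

Table 2 lists the exponent of $N$ in the best ratio, ignoring logarithmic factors. The number of scans is fixed. The memory is $O(N^c)$ words for any fixed $c\ge2$, and $t$ is a sufficiently large polynomial in $N$.

| Table | 2 scans | 4 scans | $2m$ scans |
|---|---|---|---|
| Non-decision (Theorem 4) | $1/3$ | $1/5$ | $1/(2m+1)$ |
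| **Decision (Theorems 1 and 2)** | $\mathbf{1/2}$ | $\mathbf{1/3}$ | $\mathbf{1/(m+1)}$ |
| Incomplete (Theorem 5) | $2/3$ | $2/5$ | $2/(2m+1)$ |

Table 2: Optimal exponents

The first and last rows are also the lower and upper bounds that earlier set cover results give for decision tables. Each is exact for a neighbouring problem, and decision tables lie strictly between them.

## 6. Conclusions

Two scans can guarantee a much shorter reduct than TWI-SQUEEZE does. The ratio falls from $N-1$ to $O(\sqrt N\log N)$, with linear memory for a super reduct and quadratic memory for a reduct. On sufficiently wide tables, no polynomial amount of memory brings it below order $\sqrt N$. With $2m$ scans the optimal exponent is $1/(m+1)$.

Two cases are not settled here. For an odd number $p\ge3$ of scans, our theorems only place the exponent for decision tables between $2/(p+3)$ and $2/(p+1)$. If irreducibility and $O(N)$ words are required together, they place the exponent for $2m$ scans between $1/(m+1)$ and $1/m$. The lower bounds also do not cover algorithms that choose the reading order from the data.

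## Appendix A: Pointer Chasing with Scans in Both Directions

Lower bounds for pointer chasing are well known (Nisan & Wigderson, 1993; Chakrabarti, Cormode & McGregor, 2008). Reversing a scan changes the order in which the players speak, so we give the standard information argument in a form that allows this.

Players $0,\dots,p$ write on a common board, in a fixed order and with fixed message lengths. Player $i$ knows $\pi_i$. All values $\pi_i(a)$ are independent and uniform.

**Theorem A1:** Suppose a deterministic protocol writes at most $\Lambda$ bits. Suppose its messages can be divided into consecutive, possibly empty, phases $0,\dots,p$ such that player $i$ is silent in phase $i$. Then any function of the final board equals $v_{p+1}$ with probability at most
$$\frac12+p\sqrt{\frac{\Lambda}{2b}}.$$

**Proof:** Let $\tau_i$ be the board after phase $i$, and let $\tau_{-1}$ be empty. The inputs that produce a given board form a product set, whose $i$-th factor is restricted only by the messages of player $i$. Hence the maps $\pi_0,\dots,\pi_p$ are independent given $\tau_i$. Also, $\pi_i$ has the same distribution given $\tau_i$ as given $\tau_{i-1}$.

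For $a\in V_i$, let $\delta_i(a)$ be the total variation distance between the distribution of $\pi_i(a)$ given $\tau_{i-1}$ and the uniform distribution on $V_{i+1}$. Then $\delta_0(v_0)=0$. The node $v_i$ depends only on $\pi_0,\dots,\pi_{i-1}$. By the preceding paragraph,
$$\text{given }(\tau_i,v_i),\text{ the distribution of }v_{i+1}\text{ is at distance }\delta_i(v_i)\text{ from uniform.}\tag{A1}$$

Let $i<p$, and write $\mathrm I$ for mutual information. Pinsker's inequality and the independence of the values of $\pi_{i+1}$ give
$$\sum_{a\in V_{i+1}}\mathbb E\big[\delta_{i+1}(a)^2\big]\le\frac12\sum_{a\in V_{i+1}}\mathrm I(\pi_{i+1}(a);\tau_i)\le\frac12\,\mathrm I(\pi_{i+1};\tau_i)\le\frac\Lambda2.$$
Since $|V_{i+1}|\ge b$, the Cauchy–Schwarz inequality shows that the average of $\mathbb E\,\delta_{i+1}(a)$ over $a$ is at most $\sqrt{\Lambda/(2b)}$.

The function $\delta_{i+1}$ is determined by $\tau_i$ and takes values in $[0,1]$. So (A1) yields
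$$\mathbb E\,\delta_{i+1}(v_{i+1})\le\mathbb E\,\delta_i(v_i)+\sqrt{\Lambda/(2b)}.$$
Thus $\mathbb E\,\delta_p(v_p)\le p\sqrt{\Lambda/(2b)}$. By (A1) with $i=p$, a function of $\tau_p$ equals the bit $v_{p+1}$ with probability at most $\frac12+\mathbb E\,\delta_p(v_p)$. ■

**Proof of Proposition 5:** Order the groups as follows. Start with group 0. For $s=1,\dots,p$, put group $s$ at the end of the current list from which scan $s$ starts. Then scan $s$ reads group $s$ before group $s-1$.

The players simulate the algorithm. In each scan, each player processes its own group and writes the resulting memory on the board. If the memory has $M$ bits, they write $\Lambda=p(p+1)M$ bits.

For $1\le s\le p$, begin phase $s$ with the message of player $s-1$ in scan $s$. Phase 0 ends just before player 0 first speaks. For $s\ge1$, player $s$ has already spoken in scan $s$ when phase $s$ begins. Its next message, if there is one, begins phase $s+1$. So player $s$ is silent in phase $s$.

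The players answer 1 exactly when the output has fewer than $k_0$ attributes. Because the ratio is less than $k_0/k_1$, this is correct whenever $\pi$ is collision-free and the algorithm succeeds. A random $\pi$ has a collision with probability at most
$$\sum_{i=1}^{p-1}\frac{|V_i|}{|V_{i+1}|}<\frac1{12}.$$
The answer is therefore correct with probability at least $2/3-1/12=7/12$. Fix the random bits of the algorithm so that this remains true. Theorem A1 gives $p\sqrt{\Lambda/(2b)}\ge1/12$, and hence $M\ge b/(72p^3(p+1))$. ■
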